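# A Short Proof of the Rate of Nesterov's Acceleration under the Proximal Gradient Gap Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of [1] bounds the error of the accelerated proximal gradient method, for generic momentum and step size sequences, under two inequalities on the proximal gradient gap. We prove it, with a misprinted coefficient corrected, by a three-line estimate on a quadratic in one real variable. The proof does not need the hypothesis that the extrapolated iterates share one projection onto the set of minimizers. In particular, Nesterov's constant momentum method has rate $(1-\sqrt{\mu/L})^k$ without that hypothesis when the smooth part is convex, $L$-smooth and quasi strongly convex on all of $\mathbb R^n$ with constant $\mu<L$.

**2010 Mathematics Subject Classification:** Primary 90C25; Secondary 65K05, 52A41. **Keywords:** Nesterov's acceleration, proximal gradient gap, quasi strong convexity.

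## 1 Introduction

**Notations.** We work in $\mathbb R^n$ with the Euclidean norm. For a nonempty closed set $C$, $\Pi_Cx$ is a point of $C$ nearest to $x$, with ties broken in any fixed way. Throughout, $F=f+g$, where $f:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient and $g$ is proper, closed and convex. The closed set $X^+=\operatorname{argmin}F$ is assumed nonempty, and $F^+=\min F$. For $B>0$, put

$$
T_B(y)=\operatorname{prox}_{B^{-1}g}\big(y-B^{-1}\nabla f(y)\big),\qquad D_f(z,y)=f(z)-f(y)-\langle\nabla f(y),z-y\rangle .
$$

**Major results.** Theorem 3.2 contains [1, Theorem 3.11], with the same rate and for the same sequences; see Corollary 3.4 and Remark 3.5. Its proof evaluates one convex quadratic $\varphi$ at $0$, $\alpha_k$ and $1$. It uses no auxiliary lemma, gradient mapping or estimate sequence. The same three lines show that the common projection hypothesis can be dropped.

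**Earlier work.** Necoara, Nesterov and Glineur [10] proved the accelerated rate for quasi strongly convex functions, with constant parameters and a common projection. The draft [1] treats generic sequences through four lemmas (3.3 and 3.5–3.7) and several pages of expansions. For strongly convex $f$, Li and Wang [7, Lemma 3.10] obtain the same contraction factor from four lemmas of algebraic identities. They also allow $q_k\ne\mu/B_k$ in Definition 2.1 below, which we do not. The concise proof of Liu [9, Theorem 8] treats smooth strongly convex functions with constant parameters, by expanding a square into six terms and cancelling inner products.

Two works let the projection move. Aujol et al. [2, Theorem 1] assume only quadratic growth for a convex objective. For $\mu/L\le 1/3$ and a different momentum, they obtain the factor $1-\frac{2}{3\sqrt3}\sqrt{\mu/L}$. Gupta and Wojtowytsch [6, Theorem 11] obtain $1-\sqrt{\mu/L}$ for smooth, possibly mildly nonconvex functions whose projection map is affine. To our knowledge, Corollary 4.3 is new for general solution sets.

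Several ingredients of our proof are borrowed. Combining two proximal gradient inequalities is the method of Beck and Teboulle [3]. Comparison with a convex combination of the last iterate and a minimizer appears in [11, 4], and the use of convexity of $\|\cdot\|^2$ to absorb the $\mu$ term appears in [5, 8]. Energies centered at a moving projection are used in [2, 6]. Our addition is the function $\varphi$, which has two possibly different minimizers in its two squares. Its convexity replaces the algebraic identities and also accounts for the motion of the projection.

## 2 Preliminary materials for the proof

Both definitions follow [1].

**Definition 2.1 (accelerated proximal gradient in similar triangle form)** *Let $\mu>0$. For $k\ge0$, let $B_k>\mu$ and $q_k=\mu/B_k$. Let $\alpha_0\in(0,1]$, and let $\alpha_k\in[q_k,1]$ for $k\ge1$. Starting from $x_{-1},v_{-1}\in\mathbb R^n$, set for $k\geq 0$*

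$$
y_k=\frac{\alpha_k-q_k}{1-q_k}\,v_{k-1}+\frac{1-\alpha_k}{1-q_k}\,x_{k-1},\qquad x_k=T_{B_k}(y_k),\qquad v_k=x_{k-1}+\frac{x_k-x_{k-1}}{\alpha_k}.
$$

Note that $F(x_k)$ is finite for $k\ge0$. With denominators cleared, the third and first rules read

$$
x_k-(1-\alpha_k)x_{k-1}=\alpha_kv_k,\qquad y_k-(1-\alpha_k)x_{k-1}=(\alpha_k-q_k)v_{k-1}+q_ky_k. \tag{2.1}
$$

**Definition 2.2 (proximal gradient gap)** *With $x=T_B(y)$, set*

$$
\mathcal E(z,y,\mu,B)=F(z)-F(x)-B\langle y-x,z-y\rangle-\frac\mu2\|z-y\|^2-\frac B2\|y-x\|^2 .
$$

Since $\|z-x\|^2=\|z-y\|^2+2\langle y-x,z-y\rangle+\|y-x\|^2$, this is

$$
\mathcal E(z,y,\mu,B)=F(z)+\frac{B-\mu}2\|y-z\|^2-F(x)-\frac B2\|x-z\|^2. \tag{2.2}
$$

## 3 Deriving the convergence rate

### 3.1 Assumptions on the gap

We keep items (ii) and (iii) of [1, Assumption 3.8], and only along the iterates. The parameter $B$ is left unquantified there. As in the proofs of [1], it is $B_k$ at the point $y_k$.

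**Assumption 3.1 (gap inequalities)** Write $\bar y_k=\Pi_{X^+}y_k$. The iterates of Definition 2.1 satisfy:

(i) $\mathcal E(z,y_k,\mu,B_k)+\frac\mu2\|z-y_k\|^2\ge0$ for all $z\in\mathbb R^n$ and $k\ge0$;

(ii) $\mathcal E(\bar y_k,y_k,\mu,B_k)\ge0$ for all $k\ge1$.

By (2.2), these two conditions say respectively that

$$
F(x_k)+\frac{B_k}2\|x_k-z\|^2\le F(z)+\frac{B_k}2\|y_k-z\|^2, \tag{3.1}
$$

$$
F(x_k)+\frac{B_k}2\|x_k-\bar y_k\|^2\le F^++\frac{B_k-\mu}2\|y_k-\bar y_k\|^2. \tag{3.2}
$$

### 3.2 Proving the main theorem

**Theorem 3.2 (rate for generic sequences)** *Suppose Assumption 3.1 holds. Let $C\subseteq X^+$ be a closed set containing $\bar y_k$ for every $k\ge1$; the choice $C=X^+$ is always allowed. Put $\bar x_k=\Pi_Cx_k$ and*

$$
\Phi_k=F(x_k)-F^++\frac{B_k\alpha_k^2}2\|v_k-\bar x_k\|^2,\qquad
\beta_k=\prod_{i=1}^k\max\left(1-\alpha_i,\ \frac{B_i\alpha_i(\alpha_i-q_i)}{B_{i-1}\alpha_{i-1}^2}\right).
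$$

*Then $\Phi_k\le\beta_k\Phi_0$ for all $k\ge1$. If also $\alpha_0=1$ and $v_{-1}=x_{-1}$, then $\Phi_0\le\frac{B_0}2\|x_{-1}-\bar x_{-1}\|^2$.*

*Proof.* Fix $k\ge1$, write $\alpha,q,B$ for $\alpha_k,q_k,B_k$, and define

$$
\varphi(t)=F(x_k)+\frac B2\|x_k-(1-t)x_{k-1}-t\bar x_k\|^2-\frac B2\|y_k-(1-t)x_{k-1}-t\bar x_{k-1}\|^2 .
$$

The coefficient of $t^2$ is $\frac B2\big(\|x_{k-1}-\bar x_k\|^2-\|x_{k-1}-\bar x_{k-1}\|^2\big)$. It is nonnegative because $\bar x_{k-1}$ is a point of $C$ nearest to $x_{k-1}$. So $\varphi$ is convex, and

$$
\begin{aligned}
F^++\Phi_k
&\underset{(1)}{=}\varphi(\alpha)+\frac B2\big\|(\alpha-q)(v_{k-1}-\bar x_{k-1})+q(y_k-\bar x_{k-1})\big\|^2\\
&\underset{(2)}{\le}(1-\alpha)\varphi(0)+\alpha\Big(\varphi(1)+\frac\mu2\|y_k-\bar x_{k-1}\|^2\Big)+\frac{B\alpha(\alpha-q)}2\|v_{k-1}-\bar x_{k-1}\|^2\\
&\underset{(3)}{\le}(1-\alpha)F(x_{k-1})+\alpha F^++\frac{B\alpha(\alpha-q)}2\|v_{k-1}-\bar x_{k-1}\|^2 .
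\end{aligned}
$$

At (1), we substituted (2.1) into $\varphi(\alpha)$.

At (2), we used the convexity of $\varphi$, the relation $Bq=\mu$, and the convexity of $\|\cdot\|^2$ in the form $\|(\alpha-q)a+qb\|^2\le\alpha(\alpha-q)\|a\|^2+\alpha q\|b\|^2$.

At (3), the bound $\varphi(0)\le F(x_{k-1})$ is (3.1) with $z=x_{k-1}$. The bound $\varphi(1)+\frac\mu2\|y_k-\bar x_{k-1}\|^2\le F^+$ is (3.2) with $\bar y_k$ replaced by $\bar x_k$ on the left and by $\bar x_{k-1}$ on the right. These replacements preserve (3.2): we have $\|x_k-\bar x_k\|\le\|x_k-\bar y_k\|$ since $\bar y_k\in C$, and $\|y_k-\bar y_k\|\le\|y_k-\bar x_{k-1}\|$ since $\bar x_{k-1}\in X^+$.

Subtract $F^+$. Both summands of $\Phi_{k-1}$ are nonnegative, so

$$
\Phi_k\le\max\left(1-\alpha,\ \frac{B\alpha(\alpha-q)}{B_{k-1}\alpha_{k-1}^2}\right)\Phi_{k-1},
$$

and the first claim follows by induction.

If $\alpha_0=1$ and $v_{-1}=x_{-1}$, then $y_0=x_{-1}$ and $v_0=x_0$. The second claim follows from (3.1) with $k=0$ and $z=\bar x_{-1}$, because $\|x_0-\bar x_0\|\le\|x_0-\bar x_{-1}\|$. ■

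**Remark 3.3** The proof of $\Phi_k\le\beta_k\Phi_0$ uses only the steps $k\ge1$. That bound therefore also holds for a run started from any $x_0\in\operatorname{dom}g$ and $v_0\in\mathbb R^n$.

### 3.3 The case of a common projection

**Corollary 3.4 (Theorem 3.11 of [1])** *Suppose Assumption 3.1 holds and $\Pi_{X^+}y_k$ is the same point $\bar x$ for all $k\ge1$. Then for all $k\ge1$,*

$$
F(x_k)-F(\bar x)+\frac{B_k\alpha_k^2}2\|\bar x-v_k\|^2\le\beta_k\left(F(x_0)-F(\bar x)+\frac{B_0\alpha_0^2}2\|\bar x-v_0\|^2\right).
$$

*If $\alpha_0=1$ and $v_{-1}=x_{-1}$, the right side is at most $\frac{\beta_kB_0}2\|\bar x-x_{-1}\|^2$.*

*Proof.* Take $C=\{\bar x\}$ in Theorem 3.2. ■

In this case the proof of Theorem 3.2 is shorter still. Every barred point equals $\bar x$, so $\varphi$ is affine and the nearest point comparisons disappear.

**Remark 3.5** The printed statement of [1, Theorem 3.11] needs two comments.

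(i) Its left side has the coefficient $B_k/\alpha_k^2$. This is a misprint: the proof in [1] works with $B_k\alpha_k^2/2$, and Example 4.5 shows that the printed version is false. Its right side has $\alpha_0B_0/2$, which is at least our $\alpha_0^2B_0/2$.

(ii) Assumption 3.8(vi) of [1] calls $\Pi_{X^+}y_k$ "unique". The proof there uses this to mean independent of $k$, as in [10], so the existence and uniqueness of $\bar x$ restate a hypothesis. If the word meant only single valued, then $\bar x$ need not exist (Example 4.4). Theorem 3.2 with $C=X^+$ gives the rate $\beta_k$ under that reading as well.

## 4 Examples for the assumptions

Nothing in this section is needed for the proofs above.

### 4.1 Quasi strongly convex functions

**Assumption 4.1 (quasi strong convexity on $\mathbb R^n$)** The function $f$ is convex, $0<\mu<L$, and

$$
D_f(\Pi_{X^+}y,\,y)\ge\frac\mu2\|y-\Pi_{X^+}y\|^2\qquad\text{for all }y\in\mathbb R^n .
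$$

When $g$ is the indicator of a closed convex set $X$, this inequality is [1, Definition 4.2]. In [10, Definition 1] it is required only for $y\in X$, and the two agree when $X=\mathbb R^n$. We need it at the points $y_k$, which may lie outside $X$.

The next statement is the standard proximal gradient inequality; compare [3] and [1, Proposition 4.3].

**Proposition 4.2 (the gap inequalities hold)** *Suppose Assumption 4.1 holds. Let $x=T_B(y)$ satisfy $D_f(x,y)\le\frac B2\|x-y\|^2$, which is automatic for $B\ge L$. Then $\mathcal E(z,y,\mu,B)+\frac\mu2\|z-y\|^2\ge0$ for all $z$, and $\mathcal E(\Pi_{X^+}y,y,\mu,B)\ge0$.*

*Proof.* The function $h(z)=F(z)-D_f(z,y)+\frac B2\|z-y\|^2$ is $B$-strongly convex with minimizer $x$, and $h(x)\ge F(x)$. Hence $h(z)\ge F(x)+\frac B2\|z-x\|^2$. By (2.2), this means

$$
\mathcal E(z,y,\mu,B)+\frac\mu2\|z-y\|^2\ge D_f(z,y).
$$

Both claims now follow from Assumption 4.1. ■

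**Corollary 4.3 (constant momentum without a common projection)** *Suppose Assumption 4.1 holds, and let $\alpha=\sqrt{\mu/L}$. From $y_1=x_0\in\operatorname{dom}g$, iterate*

$$
x_k=T_L(y_k),\qquad y_{k+1}=x_k+\frac{1-\alpha}{1+\alpha}(x_k-x_{k-1})\qquad(k\ge1).
$$

*Then for all $k\ge1$,*

$$
F(x_k)-F^+\le\left(1-\sqrt{\mu/L}\right)^k\left(F(x_0)-F^++\frac\mu2\|x_0-\Pi_{X^+}x_0\|^2\right).
$$

*Proof.* Run Definition 2.1 from $v_0=x_0$ with $B_k=L$, $\alpha_k=\alpha$ and $q_k=\alpha^2$. Then $y_1=x_0$, and for $k\ge1$,

$$
y_{k+1}-x_k=\frac{\alpha}{1+\alpha}(v_k-x_k)=\frac{1-\alpha}{1+\alpha}(x_k-x_{k-1}).
$$

So this is the stated method, and $\beta_k=(1-\alpha)^k$. Proposition 4.2 supplies the gap inequalities. Apply Theorem 3.2 and Remark 3.3 with $C=X^+$. ■

### 4.2 Two examples on the statement of the theorem

Both examples use $g=0$, $\mu=1$, $L=B_k=4$, $\alpha_0=1$, and $\alpha_k=\frac12$ for $k\ge1$. Thus $y_k=\frac13v_{k-1}+\frac23x_{k-1}$ for $k\ge1$. Both satisfy Assumption 4.1, so the gap inequalities hold at every $y\in\mathbb R^n$ by Proposition 4.2.

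**Example 4.4 (the projections can move)** On $\mathbb R^2$, let $f(a,b)=\frac12b_+^2+\frac12(a+b)_+^2$, where $s_+=\max(s,0)$. This function is convex with a $3$-Lipschitz gradient, and $X^+=\{b\le0,\ a+b\le0\}$.

Let $y=(a,b)$ and $\bar y=\Pi_{X^+}y$. Lowering $b$ by $\max(b_+,(a+b)_+)$ gives a point of $X^+$, so $\|y-\bar y\|^2\le2f(y)$. Also $\langle\nabla f(y),y\rangle=2f(y)$ and $\langle\nabla f(y),\bar y\rangle\le0$. Therefore $D_f(\bar y,y)\ge f(y)\ge\frac12\|y-\bar y\|^2$, which verifies Assumption 4.1.

From $x_{-1}=v_{-1}=(0,16)$ we get

$$
x_0=v_0=y_1=(-4,8),\qquad x_1=(-5,5),\qquad v_1=(-6,2),\qquad y_2=\left(-\tfrac{16}3,4\right).
$$

The projections $\Pi_{X^+}y_1=(-4,0)$ and $\Pi_{X^+}y_2=(-\frac{16}3,0)$ differ.

**Example 4.5 (the misprinted coefficient)** On $\mathbb R$, let $f(x)=x^2/2$ and $x_{-1}=v_{-1}=1$. Then $\bar x=0$, $x_0=v_0=y_1=\frac34$, $x_1=\frac9{16}$, $v_1=\frac38$ and $\beta_1=\frac12$. The term $\frac{B_1}{\alpha_1^2}|\bar x-v_1|^2=\frac94$ alone exceeds both right sides printed in [1, Theorem 3.11], which equal $\frac{45}{64}$ and $1$.
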